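# FEASIBLE EXPERIMENTS FOR BATCH-LEVEL SAFETY: A GEOMETRIC LAW FOR ARBITRARY RESOURCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logs that randomize units independently can certify that an allocation policy rarely loses to a baseline on a deployment batch. Such logs generally break the resource constraint that defines the problem. We study what is possible when every experiment must itself be a feasible allocation. The feasible set is arbitrary, and outcomes are bounded and conditionally independent across the $N$ units of a batch. The answer is governed by one number $\Lambda$, the largest ratio of Hamming diameter to the square root of dimension among the faces of the allocation polytope. Feasible logs certify a single candidate whose gain clears the loss threshold by $\Lambda/N$, up to logarithms, on most batches. For the worst pair of policies and small loss tolerances, this margin is necessary up to logarithms for all adaptive experiments confined to the smallest face containing the pair. That class includes every A/B split. When outcomes arrive during a batch, the same rate, optimal in the same sense, is achieved by a rollout that nearly matches the better of the two policies on each batch. It needs no calibration data and allows arbitrary distribution shift. For many candidates, we bound the rollout loss through the longest edge of the polytope. Our designs are proved to exist, and we make no claim about running time.

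## 1 INTRODUCTION

A policy that improves average outcomes may still lose materially to the deployed baseline on some batches. Anonymous (2027) controls the frequency of such losses in resource-constrained treatment allocation. That procedure computes a lower confidence bound for the causal gain in each calibration batch, flags the batches with a low bound, and calibrates the number of flags.

Its confidence bounds require treatments drawn independently across units. In its experiments, every deployed policy must treat exactly 20% of a batch, while every calibration log treats about 50%. An organization whose constraint is real cannot collect these logs. Nor is this only a technical difficulty. If baseline and candidate assign $N$ people to $N$ positions and differ by one long cycle, then a feasible split between them must use one of the two in its entirety. A larger batch does not help. This leads to the question we study: *How does a resource constraint determine the precision with which feasible experiments can establish batch-level safety?*

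We answer it with the *rigidity* of the constraint,

$$\Lambda=\max_F\frac{\operatorname{diam}F}{\sqrt{\dim F}},$$

where $F$ ranges over the positive-dimensional faces of the convex hull of the feasible allocations. The diameter counts the units at stake. The dimension acts as the number of independent observations. Without constraints, $\Lambda=\sqrt N$. For one-to-one assignments, $\Lambda=N$.

Our **contributions**, all for bounded outcomes that are conditionally independent across units, are the following.

(i) For every feasible set, we construct feasible logs that certify a candidate at a margin of $\Lambda/N$ times the square root of a logarithm. That factor is necessary for some constraints.

(ii) For every feasible set, we find two policies for which $C$ calibration batches cannot certify at margins below order $\Lambda/(N\log^{3/2}C)$. This holds for small loss tolerances and all procedures whose experiments, adaptive or not, stay on the smallest face containing the two policies.

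(iii) With feedback inside a batch, we control underperformance on each batch separately. The loss against the better of two policies is $\Lambda/N$ up to logarithms, with a matching lower bound on the same face. For $K$ candidates under a matroid constraint, the loss against the best is of order $\sqrt{\log(2K)/N}$. Given such feedback, candidates need not be fixed in advance and batches need not be identically distributed. Anonymous (2027) lists both requirements as limitations.

## 2 Related Work

**Constrained experiments and dependent rounding.** Feasible designs have been developed for particular constraints, including budgets (Guo et al., 2023; Yamin et al., 2025) and matchings in which agents may stay unmatched (Wang, 2026). Design-based minimax theory has recently been developed for interference (Kandiros et al., 2026; Karwa & Airoldi, 2026). Dependent rounding gives concentration for matroids (Chekuri et al., 2010) and under exchange conditions (Ercan, 2026). The closest general result is that of Bansal (2019), which requires the free dimension at each step to be a fixed fraction of the number of fractional variables. We adapt its exponential potential argument, together with the flight and landing phases of Deville & Tillé (2004). Our design theorem needs no condition on the feasible set, and our lower bounds apply to all estimators.

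**Risk calibration and safe exploration.** Our certificate keeps the calibration step of Anonymous (2027), which builds on Angelopoulos et al. (2025). Our lower bounds borrow a Gaussian nuisance shared by both treatments (Dekel et al., 2014), moment-matched priors (Lepski et al., 1999), and covariates that do not repeat (Barber, 2020). Batched, conservative and budgeted bandits study learning during deployment (Perchet et al., 2016; Wu et al., 2016; Badanidiyuru et al., 2014). Our rollouts must instead finish in an arbitrary combinatorial set while treating each unit once. For many candidates, we combine random exchanges in the spirit of swap rounding with the implicit exploration of Neu (2015).

To our knowledge, none of these works gives a geometric formula, with upper and lower bounds, for the statistical cost of a general allocation constraint.

## 3 Problem Setup

**Batches, allocations, and gains.** The pretreatment information $H$ of a batch determines its size $N$ and a known feasible set $\mathcal Z\subseteq\mathcal A^N$, where $\mathcal A=\{0,\dots,J\}$ and $|\mathcal Z|\ge2$. It also determines a baseline $z^0\in\mathcal Z$ and candidates $z^1,\dots,z^K\in\mathcal Z$. We condition on all training data. Unit $i$ has potential outcomes $Y_i(a)\in[0,1]$ with means $\mu_{ia}=\mathbb E[Y_i(a)\mid H]$. We identify an allocation $z$ with the vector $z_{ia}=\mathbf 1\{z_i=a\}$. For a tolerance $\epsilon\ge0$, gain and underperformance risk are

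$$\Delta_H(z)=\frac{\mu\cdot(z-z^0)}N,\qquad R(k)=\mathbb P\{\Delta_H(z^k)<-\epsilon\}.$$

A certification procedure is *valid* if, under every batch law, it certifies a candidate with $R(k)>\delta$ with probability at most $\alpha$.

**Feasible experiments.** We replace independent randomization by the following requirement.

**Assumption 1 (Feasible logs).** *There is no interference, and the vectors $(Y_i(a))_{a\in\mathcal A}$ are independent across units given $H$. An experiment treats each unit once and observes the corresponding outcome. Its choices may use $H$, external randomness, and outcomes already observed. Its final allocation $Z$ belongs to $\mathcal Z$.*

Units treated together, before any of their outcomes is seen, form a *wave*. The next assumption is used only for certification across batches.

**Assumption 2 (Calibration batches).** *The policies are fixed. The $C$ calibration batches and the future batch, with their potential outcomes, are independent and identically distributed.*

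The letter $c$ denotes positive absolute constants that may change between occurrences.

## 4 Certification from Feasible Logs

We first define rigidity, then obtain a design and a certificate from it, and finally show that their precision is nearly the best possible.

### 4.1 Rigidity of a constraint

Let $P=\operatorname{conv}\mathcal Z$. A face of $P$ is obtained by requiring some of its defining inequalities to hold with equality. Write $d(z,z')$ for the number of units on which two allocations differ, and $F(z,z')$ for the smallest face containing both. Let $\operatorname{diam}F$ be the largest distance between allocations in $F$. Define

$$\Lambda=\max_{\dim F\ge1}\frac{\operatorname{diam}F}{\sqrt{\dim F}},\qquad \ell=\max_{\dim F=1}\operatorname{diam}F .$$

Thus $\ell$ is the length of the longest edge.

**Proposition 1 (Basic bounds).** *Some pair satisfies $\Lambda=d(z,z')/\sqrt{\dim F(z,z')}$. Every pair satisfies $d(z,z')\le\Lambda^2$. Moreover, $\ell\le\Lambda\le\sqrt{\ell N}$.*

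Appendix A.1 contains the proof.

### 4.2 A design for every feasible set

Let $\mathcal Y=[0,1]^{N\times\mathcal A}$. For a sufficiently large absolute constant $c_1\ge2$, put

$$\tau(\eta)=c_1\Lambda\sqrt{L\log(2/\eta)},\qquad L=\log\{e+N(J+1)/\Lambda\}.$$

**Theorem 2 (Feasible design).** *For every $\mathcal Z$, every $x\in P$ and every $\eta\in(0,1)$, there is a random $Z\in\mathcal Z$ with $\mathbb EZ=x$ such that*

$$\mathbb P\{|y\cdot(Z-x)|>\tau(\eta)\}\le\eta\qquad\text{for every }y\in\mathcal Y. \tag{1}$$

Appendix B contains the proof. Its main step shows that a point with much randomness left must lie in a face of high dimension. On such a face, randomness can be spent in many directions at once, so that no single outcome vector $y$ is much affected. When the dimension becomes small, so does the diameter, and the remaining rounding is harmless.

### 4.3 From the design to a risk certificate

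In each calibration batch, choose $x\in P$ as a function of $(\mathcal Z,z^0,\dots,z^K)$, with $x_{ia}\ge\underline e$ whenever some policy gives treatment $a$ to unit $i$. The average of the policies achieves $\underline e=1/(K+1)$. Draw $Z$ from Theorem 2 at level $\eta/3$, treat all units in one wave, and set

$$\widehat\Delta(k)=\frac1N\sum_{i=1}^N\frac{z^k_{iZ_i}-z^0_{iZ_i}}{x_{iZ_i}}\,Y_i(Z_i),\qquad r_H=\frac{3\tau(\eta/3)}{\underline eN}.$$

Flag the batch for candidate $k$ if $\widehat\Delta(k)-r_H<-\epsilon$. As in Anonymous (2027), certify $k$ if the Clopper–Pearson upper bound on its flag probability, at error level $\alpha/K$, is at most $(1-\eta)\delta$.

**Theorem 3 (Certification).** *Under Assumption 1, $\mathbb P\{|\widehat\Delta(k)-\Delta_H(z^k)|>r_H\mid H\}\le\eta$. If Assumption 2 also holds, the procedure is valid. If, in addition, $\eta=\delta/8$ and $C\ge c\log(2K/\alpha)/\delta$, then with probability at least $1-\alpha$ it certifies every candidate satisfying*

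$$\mathbb P\{\Delta_H(z^k)<-\epsilon+2r_H\}\le\delta/2 .$$

Appendix A.2 contains the proof. For one candidate and fixed $\delta$, the required margin is of order $\Lambda\sqrt L/N$.

### 4.4 Limits of feasible experiments

Call an experiment *confined* if its final allocation lies in $F(z^0,z^1)$. Equivalently, every valid inequality that binds for both policies also binds for the experiment. An A/B split, meaning a design with $\mathbb EZ=(1-t)z^0+tz^1$ for some $t\in[0,1]$, is always confined because its mean lies in the face. If those inequalities are imposed as equalities, every feasible experiment is confined.

**Theorem 4 (Lower bounds).** *Fix $\mathcal Z$ and distinct $z^0,z^1\in\mathcal Z$. Put $d=d(z^0,z^1)$ and $\Lambda_{01}=d/\sqrt{\dim F(z^0,z^1)}$, and let $0\le\epsilon\le d/(2N)$. The following hold for all confined experiments, including fully adaptive ones.*

*(a) Let $\eta\le1/20$. Suppose a lower confidence bound for $\Delta_H(z^1)$, computed from one batch, has coverage $1-\eta$ for all outcome distributions. Then it falls below $-\epsilon$ with probability at least $1/2$ on some batch with*

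$$\Delta_H(z^1)\ge-\epsilon+\frac cN\min\Big\{d,\ \Lambda_{01}\sqrt{\log(1/\eta)}\Big\}.$$

*(b) Let $\delta,\alpha\in(0,1/2)$. Suppose a procedure using $C$ batches is valid for all laws in which outcomes depend arbitrarily on an observed integer batch covariate. Then it certifies the candidate with probability at most $2\alpha$ under some such law with*

$$\mathbb P\Big\{\Delta_H(z^1)<-\epsilon+\frac{c_\delta\,\Lambda_{01}}{N\log^{3/2}(C/\alpha)}\Big\}\le\delta/2,$$

*where $c_\delta>0$ depends only on $\delta$.*

*(c) For each confined experiment there is a batch on which, with probability at least $1/3$,*

$$\Delta_H(Z)\le\max\{0,\Delta_H(z^1)\}-c\Lambda_{01}/N .$$

Appendix A.3 contains the proof. We use the John ellipsoid of a section of the cube determined by the face to construct outcomes that hide the treatment effect from all its allocations at once. Any confined experiment is then no more informative than one Gaussian observation.

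By Proposition 1, some pair has $\Lambda_{01}=\Lambda$. Theorems 3 and 4(b) therefore determine the worst-case certification margin over the faces of any constraint, up to logarithms. Part (b) is not restricted to procedures that count flags.

## 5 Safe Rollout within a Batch

Suppose now that outcomes of early units are seen before later units are treated. The deployment batch can then serve as its own experiment. Treatments cannot be undone, so exploration must preserve a good feasible completion for every policy still in contention.

**Theorem 5 (One candidate).** *Under Assumption 1, let $\delta\in(0,1)$, let $W\ge1$ be an integer, and put $\tau=\tau(\delta/(7W))$. For any $z^0,z^1\in\mathcal Z$ there is a confined experiment with at most $W$ waves such that, with probability at least $1-\delta$ given $H$,*

$$\Delta_H(Z)\ge\max\{0,\Delta_H(z^1)\}-42W(\tau/N)^{1-1/W}.$$

*For $W=\lceil\log(eN)\rceil$, the loss is at most $c\,\tau\log(eN)/N$.*

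Appendix A.4 contains the proof. The experiment moves two feasible plans toward each other and treats the units on which they come to agree. Theorem 4(c) shows that the last bound is optimal up to logarithms among confined experiments, for the worst pair.

**Theorem 6 (Many candidates).** *Under Assumption 1, for any $z^0,\dots,z^K\in\mathcal Z$ and $\delta\in(0,1)$, there is a sequential feasible experiment such that, with probability at least $1-\delta$ given $H$,*

$$\Delta_H(Z)\ge\max_{0\le k\le K}\Delta_H(z^k)-c\sqrt{\frac{\ell(J+1)\log(2K/\delta)}{N}} .$$

Appendix A.5 contains the proof. This is the familiar rate for an unconstrained contextual bandit with $N/\ell$ rounds.

Whenever $\epsilon$ is at least the displayed loss, either theorem gives $\mathbb P\{\Delta_H(Z)<-\epsilon\mid H\}\le\delta$. No relation between batches is assumed, and the candidates may depend on all earlier data. The mean gain is then at least $\mathbb E\max_k\Delta_H(z^k)-\epsilon-\delta$. This benchmark chooses the best policy separately in each batch, so it is at least the mean gain of any fixed candidate.

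## 6 Examples

**Quotas and matroids.** The experiments of Anonymous (2027) fix the number treated and require a minimum within one group. The treated sets are the bases of a matroid, and edges of a matroid base polytope are single swaps (Gelfand et al., 1987). Hence $\ell=2$ and $\Lambda\le\sqrt{2N}$.

**Crossing quotas.** Let treatment be binary, and impose exact quotas on two partitions of the units with $m$ groups in total. The system is totally unimodular, so a face with $d$ free units has dimension at least $d-m$. Hence $\Lambda\le\sqrt N+m$. A cycle through the groups can be an edge of length $m$. At $m=\sqrt N$, rigidity is of order $N^{1/2}$ while $\sqrt{\ell N}$ can be $N^{3/4}$. Edge length alone therefore does not determine the rate.

**A budget with treatment counts.** The general example of Anonymous (2027) has one budget and lower and upper bounds on each treatment count. Its worst case can be determined without logarithms or confinement.

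**Proposition 7 (Budget and counts).** *For this family, with arbitrary costs and $K=1$, Theorem 3 with $x=(z^0+z^1)/2$ holds with*

$$\tau(\eta)=c\Big\{\sqrt{N\log(2/\eta)}+\min(J,N)\Big\}.$$

*So does Theorem 5, with a feasible experiment that need not be confined. Conversely, for $N\ge2$, the family contains an instance in which every feasible experiment is confined and $\Lambda_{01}\ge\max\{\sqrt N,\min(J,N)\}$.*

Appendix B.4 contains the proof. Feasibility thus changes the worst-case rate only when the number of treatments grows faster than $\sqrt N$.

**Clusters of unequal size.** For two unconstrained treatments, $\Lambda=\sqrt N$ and Hoeffding's inequality gives a margin of order $\Lambda/N$. Other constraints need the extra factor in Theorem 3.

**Proposition 8 (The logarithm is necessary).** *There are binary-treatment instances with arbitrarily large $N$ in which every feasible experiment is confined and Theorem 4(a) holds with margin $c\Lambda\sqrt{\log N}/N$.*

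Appendix A.3 contains the proof.

## 7 Conclusion

The ratio of diameter to root dimension, maximized over faces, measures what a resource constraint costs an experimenter. For the worst pair of policies and experiments confined to their face, it determines up to logarithms the width of a batch-level confidence bound, the margin needed for certification, and the loss of a safe rollout.

**Limitations and future work.** Experiments that leave the face can beat our lower bounds, as when the design of Wang (2026) leaves agents unmatched. Our constants are large, and we give neither an efficient implementation nor numerical experiments. The rollouts require feedback within a batch. We do not show that the dependence on $K$ in Theorem 3 is optimal, or that $\Lambda$ can replace $\sqrt{\ell N}$ in Theorem 6.

## REFERENCES

A. Angelopoulos, S. Bates, E. Candès, M. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.

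Anonymous. Safe policy selection for resource-constrained treatment allocation with batch-level underperformance control. ICLR submission, 2027.

A. Badanidiyuru, J. Langford, and A. Slivkins. Resourceful contextual bandits. *COLT*, 2014.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

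I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.

Y. Guo et al. Near-optimal experimental design under the budget constraint in online platforms. arXiv:2302.05005, 2023.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

V. Karwa and E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

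R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

C. Wang. Experimental design for matching. arXiv:2601.21036, 2026.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

K. Yamin, E. Kennedy, and B. Wilder. Dependent randomized rounding for budget constrained experimental design. arXiv:2506.12677, 2025.

## A Proofs of the Main Results

For a point $x$ of a polytope, let $F(x)$ be the face whose relative interior contains $x$, and let $D(x)=\dim F(x)$. Let $n(x)=|\operatorname{supp}x|-N$. A random point of the polytope with mean $x$ lies in $F(x)$ almost surely, so it is supported within $\operatorname{supp}x$.

### A.1 Rigidity

*Proof of Proposition 1.* Take a pair attaining the diameter of a maximizing face. Passing to its smallest face preserves the diameter and cannot increase the dimension. This proves the first claim.

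Every allocation in $F(z,z')$ agrees with $z$ or $z'$ at each unit. Hence $\dim F(z,z')\le d(z,z')$, which gives $\Lambda\ge\sqrt{d(z,z')}$.

Choose a vertex of $F(x)$ and $D(x)$ edges there that span the directions of the face. Each of the $n(x)$ support coordinates that vanish at the vertex is positive somewhere on one of these edges. Each edge accounts for at most $\ell$ of them, so

$$n(x)\le\ell D(x). \tag{2}$$

At the midpoint of a pair at distance $d$, this reads $d\le\ell D$. Thus $d/\sqrt D\le\sqrt{\ell d}\le\sqrt{\ell N}$. The bound $\ell\le\Lambda$ is immediate. □

### A.2 Certification

*Proof of Theorem 3.* There are countably many tuples $(\mathcal Z,z^0,\dots,z^K)$. Fixing one design for each makes the procedure measurable.

Put $y^k_{ia}=\underline e\,z^k_{ia}\mu_{ia}/x_{ia}$, with $0/0=0$. Then $y^k\in\mathcal Y$, and

$$\mathbb E[\widehat\Delta(k)\mid H,Z]-\Delta_H(z^k)=\frac{(y^k-y^0)\cdot(Z-x)}{\underline eN}.$$

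By (1), this is at most $2r_H/3$ in absolute value, except with probability $2\eta/3$. Given $H$ and $Z$, the sum defining $N\widehat\Delta(k)$ has at most $d(z^k,z^0)\le\Lambda^2$ nonzero terms. They are independent, with ranges of width at most $1/\underline e$. Hoeffding's inequality bounds the remaining error by $r_H/3$, except with probability $\eta/3$.

Let $q_k$ be the flag probability. A harmful batch is flagged with probability at least $1-\eta$, so $q_k\ge(1-\eta)R(k)$. Flag counts are binomial, and all $K$ Clopper–Pearson bounds hold together with probability at least $1-\alpha$. This is the validity argument of Anonymous (2027).

For a candidate with the stated margin, $q_k\le\delta/2+\eta=5\delta/8$. For the stated $C$, Chernoff's inequality gives

$$\mathbb P\{\mathrm{Bin}(C,5\delta/8)>3\delta C/4\}\le\alpha/K,\qquad \mathbb P\{\mathrm{Bin}(C,7\delta/8)\le3\delta C/4\}\le\alpha/K .$$

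By the first bound, all such candidates have at most $3\delta C/4$ flags with probability at least $1-\alpha$. By the second, their upper confidence bounds are then at most $7\delta/8\le(1-\eta)\delta$. □

### A.3 Lower bounds

Let $I$ be the set of $d$ units on which $z^0$ and $z^1$ differ. Encode each allocation in $F(z^0,z^1)$ by $s\in\{-1,1\}^I$, where $+1$ denotes the candidate's treatment.

Suppose there are weights $\omega_i\in(0,1]$, Euclidean vectors $v_i$ of norm at most one, and $b>0$, such that each of these $s$ has a vector $w_s$ with

$$\|w_s\|\le b,\qquad \omega_is_i=\langle v_i,w_s\rangle\quad(i\in I). \tag{3}$$

Put $\Omega=\sum_i\omega_i$. Let $\Phi$ be the standard normal distribution function, with density $\phi$. For a real $\theta$ and a vector $g$, define deterministic outcomes

$$Y_i(s_i)=\tfrac12\Phi\big(\langle v_i,g\rangle+\theta\omega_is_i\big)+\frac{N\epsilon}{d}\mathbf 1\{s_i=-1\}.$$

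Set all other outcomes to zero. All outcomes lie in $[0,1]$, and

$$N\{\Delta_H(z^1)+\epsilon\}=\sum_{i\in I}\gamma_i,\qquad \gamma_i=\tfrac12\{\Phi(\langle v_i,g\rangle+\theta\omega_i)-\Phi(\langle v_i,g\rangle-\theta\omega_i)\}.$$

Each $\gamma_i$ has the sign of $\theta$. Let $Q_\theta$ be the law of the record of a confined experiment when $g$ is standard Gaussian.

**Lemma 9 (One Gaussian observation).** *Assume (3).*

*(i) A single Markov kernel maps $\mathcal N(b\theta,1)$ to $Q_\theta$ for all $\theta$.*

*(ii) For $\beta\in(0,1)$, there is a set $\mathcal G$ with $\mathbb P(g\in\mathcal G)\ge1-\beta$ on which*

$$\sum_{i\in I'}|\gamma_i|\ge c_\beta\min(|\theta|,1)\,\Omega$$

*for every $\theta$ and every $I'\subseteq I$ of weight at least $\Omega/2$. Here $c_\beta>0$ depends only on $\beta$.*

*Proof.* (i) Condition on the external randomness. If the final allocation is $s$, observing unit $i\in I$ is equivalent to observing $\langle v_i,g+\theta w_s\rangle$. Apply Gram–Schmidt to the $v_i$ in order of treatment, skipping dependent vectors, to obtain $u_1,\dots,u_m$. The record is a function, not depending on $\theta$, of

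$$\xi_j=\langle u_j,g\rangle+\theta a_j,\qquad a_j=\langle u_j,w_s\rangle .$$

The vector $u_j$ is a combination of the $v_i$ of units whose treatments have already been chosen. By (3), $a_j$ is the same combination of their $\omega_is_i$. Hence $u_j$ and $a_j$ are functions of $\xi_1,\dots,\xi_{j-1}$ that do not depend on $\theta$. By orthogonality, $\xi_j$ is $\mathcal N(\theta a_j,1)$ given the past. Bessel's inequality gives $\sum_ja_j^2\le b^2$.

Append one observation of the same form, with fresh noise and $a_{m+1}=(b^2-\sum_{j\le m}a_j^2)^{1/2}$. The likelihood ratio of $\theta$ to $0$ is then

$$\exp(b\theta M-b^2\theta^2/2),\qquad M=\frac1b\sum_{j\le m+1}a_j\xi_j .$$

It integrates to one for every $\theta$, so $M$ is standard normal under $0$ and is $\mathcal N(b\theta,1)$ under $\theta$. The statistic $M$ is sufficient. The required kernel draws the external randomness and then draws the record given $M$.

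(ii) Choose $t$ with $2\Phi(-t)=\beta/4$. By Markov's inequality, with probability at least $1-\beta$ the units with $|\langle v_i,g\rangle|>t$ have weight at most $\Omega/4$. Every other unit has $|\gamma_i|\ge\min(|\theta|,1)\,\omega_i\phi(t+1)$. Take $c_\beta=\phi(t+1)/4$. □

*Proof of Theorem 4.* Let $D=\dim F(z^0,z^1)$. The encoded face contains $\pm\mathbf 1$, so its affine hull is a linear space $E$ of dimension $D$. By John (1948), a symmetric convex body in dimension $D$ contains a centered ellipsoid whose $\sqrt D$-fold dilation contains the body.

Apply this to $E\cap[-1,1]^I$, and write the ellipsoid as the image of the unit ball under a matrix with rows $v_i$. The first inclusion gives $\|v_i\|\le1$. The second gives, for each $s$, a vector $w$ with $s_i=\langle v_i,w\rangle$ and $\|w\|\le\sqrt D$. Thus, for every $b>0$, (3) holds with

$$\omega_i=\min(1,b/\sqrt D),\qquad\Omega=\min(d,b\Lambda_{01}).$$

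(a) Take $b^2=\log(1/\eta)$, $\theta=\pm1/10$ and $\beta=1/10$. Write $Q_\pm$ for the two laws. Let $A$ be the event that the confidence bound is at least $-\epsilon$. Coverage gives $Q_-(A)\le\eta$. Lemma 9(i) gives $\mathrm{KL}(Q_+\|Q_-)\le b^2/50$. By data processing,

$$Q_+(A)\le\frac{b^2/50+\log2}{\log(1/\eta)}<0.26 .$$

So, for $\theta=1/10$, some $g\in\mathcal G$ gives $A^c$ probability at least $1/2$. Lemma 9(ii) with $I'=I$ gives the margin.

(c) Use the construction with $\epsilon=0$, $b=1$, $\theta=\pm1/10$ and $\beta=1/10$. The two laws are within $1/10$ in total variation. Under one of them, units of weight at least $\Omega/2$ therefore receive the worse treatment with probability at least $0.45$. This probability is at least $0.35$ for some $g\in\mathcal G$. Lemma 9(ii) gives the loss.

(b) Take $b=1$ and $\beta=\delta/4$, and put

$$k=\lceil2\log_2(2C/\alpha)\rceil,\qquad B=\sqrt{k/6},\qquad t=B/(6k^2).$$

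No polynomial $p$ of degree at most $k$ is within $1/3$ of $\mathbf 1_{\{0\}}$ on $\{0\}\cup[t,B]$. To see this, let $M=\max_{[0,B]}|p|$. Markov's polynomial inequality, $|p'|\le2k^2M/B$, would give $M\le1/3+M/3$. This contradicts $p(0)\ge2/3$.

By Hahn–Banach, there is a signed measure on this set, of norm two, that annihilates these polynomials and has mass at least $2/3$ at zero. Shift its positive and negative parts by $-t/2$. We obtain probability measures $\pi_1,\pi_0$ on $[-B,B]$ with equal moments through order $k$, such that

$$\pi_1(\theta<0)\ge2/3,\qquad\pi_0(\theta\ge t/2)=1 .$$

Let $m_j$ be the difference of their $j$th moments, so $|m_j|\le2B^j$. The densities of their $\mathcal N(\theta,1)$ mixtures differ by $\phi\sum_{j>k}m_j\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By Cauchy–Schwarz and orthogonality, the total variation distance is at most

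$$\Big(\sum_{j>k}B^{2j}/j!\Big)^{1/2}\le2^{-k/2}\le\frac{\alpha}{2C}. \tag{4}$$

Let the batch covariate be uniform on $\{1,\dots,n\}$. Attach to each value an independent pair $(\theta,g)$, with $\theta$ drawn from $\pi_0$ throughout or from $\pi_1$ throughout. Each realization of this table defines a batch law satisfying Assumptions 1 and 2.

Except with probability $C^2/n$, the calibration covariates are distinct, and each batch then has a fresh pair. Earlier batches act as external randomness. Applying Lemma 9(i) and (4) one batch at a time, the two averaged laws of the whole calibration are within $\alpha/2+C^2/n$ in total variation.

Let $n\to\infty$. Under $\pi_1$, the table has $R(1)>\delta$ with probability tending to one. Its average certification probability is therefore at most $\alpha+o(1)$. Under $\pi_0$, that average is at most $3\alpha/2+o(1)$. With probability tending to one, at most a fraction $\delta/2$ of the values have $g\notin\mathcal G$. For large $n$, some $\pi_0$ table has this property and is certified with probability at most $2\alpha$. By Lemma 9(ii), its other batches have margin at least $c_\beta t\Lambda_{01}/(2N)$. Finally, $t\ge c\log^{-3/2}(C/\alpha)$. □

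*Proof of Proposition 8.* Take clusters of sizes $N_r=\lceil\sqrt{m/r}\rceil$ for $r\le m$, and require a common binary treatment within each cluster. Let $z^0$ treat nobody and $z^1$ everybody. Then $F(z^0,z^1)=P$ and $m\le N\le3m$. A face of dimension $D$ has diameter at most $\sum_{r\le D}N_r\le3\sqrt{mD}$, so $\Lambda\le3\sqrt m$.

Put $S=(\sum_rN_r^2)^{1/2}\ge\sqrt{m\log m}$. For $i$ in cluster $r$, let $v_i$ be the $r$th basis vector and let $\omega_i=N_r/S$. Then (3) holds for every $b\ge1$, with $\Omega=S$. The proof of Theorem 4(a) applies unchanged. □

### A.4 Rollout with one candidate

*Proof of Theorem 5.* The claim is trivial if $W=1$ or $\tau\ge N$. Otherwise put $q=(N/\tau)^{1/W}$ and $t_w=q^{w-W}/2$. Maintain feasible plans $u,v$ that agree with all treatments already given, starting from $z^0,z^1$. Write $G=\mu\cdot(v-u)$ and $I=\{i:u_i\ne v_i\}$.

In wave $w<W$, with $t=t_w$, proceed as follows.

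1. Draw independent $u',v'$ from Theorem 2 at level $\delta/(7W)$, with means $(1-t)u+tv$ and $tu+(1-t)v$.
2. Give each unit $i\in I$ with $u_i'=v_i'$ this common treatment. Let $T$ be the total outcome of those given $v_i$ minus the total outcome of those given $u_i$.
3. If $T>5\tau$, finish with $v'$. If $T<-5\tau$, finish with $u'$. Otherwise continue with $(u',v')$.

In wave $W$, finish with $u$. All plans remain in $F(z^0,z^1)$.

Condition on the past. Applying (1) to $u'$ given $v'$, and then to $v'$, shows that

$$\Big|\sum_{i\in I}\mu_{iv_i}\mathbf 1\{u_i'=v_i'=v_i\}-t(1-t)\sum_{i\in I}\mu_{iv_i}\Big|\le2\tau .$$

Two more applications give the same bound for the treatments $u_i$. Outcomes of untreated units remain independent given the past. Since $|I|\le\Lambda^2$, Hoeffding's inequality bounds the outcome noise in $T$ by $\tau$. Finally, apply (1) to each new plan with $y=\mu$. Outside seven events per wave, of total probability at most $\delta$,

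$$|T-t(1-t)G|\le5\tau,\qquad|\mu\cdot(u'-u)-tG|\le\tau,\qquad|\mu\cdot(v'-v)+tG|\le\tau .$$

We claim that $t_w|G|\le21q\tau$ at the start of each wave. Initially $t_1|G|\le t_1N=q\tau/2$. If a wave does not finish, then $t|G|\le20\tau$ because $t\le1/2$. The next gap satisfies $|G'|\le|G|+2\tau$, so $t_{w+1}|G'|\le21q\tau$.

In each wave, the successor of the better plan therefore loses at most $22q\tau$. An early finish selects that successor, because $T$ then has the sign of $G$. In wave $W$, we have $t_W=1/2$ and hence $|G|\le42q\tau$. The total loss is at most $42Wq\tau$, and $q\tau/N=(\tau/N)^{1-1/W}$. For $W=\lceil\log(eN)\rceil$, we have $q\le e$ since $\tau\ge1$. □

### A.5 Rollout with many candidates

*Proof of Theorem 6.* Put $h=\log(10(K+1)/\delta)$. We may assume $\ell h\le N$, since otherwise the bound is trivial. Put $\gamma=\sqrt{\ell h/(N(J+1))}\le1$.

**Exchanges.** For $z,z'\in\mathcal Z$, express $z'-z$ as a nonnegative combination $\sum_B\lambda_B(z^B-z)$ of the edges of $F(z,z')$ at $z$. Here $z^B\in\mathcal Z$ is obtained from $z$ by copying $z'$ on a set $B$ of at most $\ell$ disagreeing units. Comparing coordinates gives $\sum_{B\ni i}\lambda_B=1$ for each disagreeing unit $i$.

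**Procedure.** Maintain plans $z^k$, starting from the given allocations, and probability weights $w_k$, initially uniform. Run the following for rounds $t=0,\dots,N-1$.

1. Independently draw a uniform unit $i$, a leader $j\sim w$, and $U$ uniform on $[0,1]$. Put $a=z_i^j$, $\chi_k=\mathbf 1\{z_i^k=a\}$ and $p=\sum_kw_k\chi_k$.
2. For each $k$ with $\chi_k=0$, use the decomposition of $z^j-z^k$ to draw $B\ni i$ with probability $\lambda_B$. Apply this exchange to $z^k$ if $U\le1/|B|$.
3. If $U\le1/\ell$ and unit $i$ is untreated, give it treatment $a$ and put $f=1-Y_i(a)$. Otherwise put $f=0$.
4. Put $\xi=f/(p+\gamma)$. Multiply each $w_k$ by $e^{-\gamma\xi\chi_k}$ and renormalize.

All plans agree on a unit when it is treated, and later exchanges never touch it. Let $\bar w$ be the average of the weights used in the $N$ rounds. Finish by rounding $\sum_k\bar w_kz^k$, formed from the final plans, with Lemma 12. By (2), that lemma applies with $A=\ell$ and $D_0=0$. Its output is feasible and agrees with the treatments already given.

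**Plan values.** Let $V_t^k$ be the value $\mu\cdot z^k$ after $t$ rounds, and let $\bar V_t$ be its average under the current weights. Given the leader, exchange $B$ is applied with probability $\lambda_B/N$. So the increment of $V^k$ has conditional mean $(\bar V_t-V_t^k)/N$. It is bounded by $\ell$, and its conditional second moment is at most $\ell$, because $\sum_B\lambda_B|B|^2\le\ell N$.

Let $*$ be the best initial plan. Put $g_k=V_0^*-V_0^k\ge0$ and $\rho=1-1/N$, so that $\rho^t\ge1/4$ for $t\le N$. Both

$$V_t^*+\frac1N\sum_{r<t}(V_r^*-\bar V_r)\qquad\text{and}\qquad\rho^{-t}(V_t^*-V_t^k)$$

are martingales with increments at most $c\ell$ and total conditional variance at most $c\ell N$. By Freedman (1975), a martingale with increments at most $b$ and total conditional variance at most $v$ stays within $\sqrt{2vh}+2bh/3$ of its start, except with probability $2e^{-h}$. Thus, with $\mathcal E=c\sqrt{\ell N(J+1)h}$, for all $k$ and all $t\le N$,

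$$V_N^*\ge V_0^*-\frac1N\sum_{r<N}(V_r^*-\bar V_r)-\mathcal E,\qquad|V_t^*-V_t^k-\rho^tg_k|\le\mathcal E. \tag{5}$$

**Learning.** In a given round, put

$$m_k=\frac1{N\ell}\sum_{i\text{ untreated}}(1-\mu_{iz_i^k}),\qquad\bar m=\sum_kw_km_k .$$

Conditionally on the past, $\mathbb Ef=\bar m\le1/\ell$, $\mathbb E[f\chi_k/p]=m_k$ and $\mathbb E[f/p]\le(J+1)/\ell$. Also,

$$e^{\gamma\xi}\le1+\gamma f/p,\qquad e^{-\gamma f}\le1-\gamma(1-\gamma/2)f .$$

The resulting exponential supermartingales give three bounds, each failing with probability at most $e^{-h}$. With sums taken over rounds,

$$\sum\xi\chi_*\le\sum m_*+\frac h\gamma,\qquad\sum\xi\le\frac{N(J+1)}\ell+\frac h\gamma,\qquad\sum f\ge\Big(1-\frac\gamma2\Big)\sum\bar m-\frac h\gamma .$$

The standard exponential-weights inequality for nonnegative losses gives

$$\sum p\xi-\sum\xi\chi_*\le\frac{\log(K+1)}\gamma+\frac\gamma2\sum p\xi^2 .$$

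Since $p\xi=f-\gamma\xi$ and $p\xi^2\le\xi$, these combine to give $\sum(\bar m-m_*)\le2\gamma N(J+1)/\ell+5h/\gamma$. The plans agree on treated units, so $\bar m-m_*=(V_t^*-\bar V_t)/(N\ell)$. Therefore

$$\frac1N\sum_{t<N}(V_t^*-\bar V_t)\le7\sqrt{\ell N(J+1)h}\le\mathcal E. \tag{6}$$

**Completion.** From (5) and (6), $V_N^*\ge V_0^*-2\mathcal E$ and $\sum_k\bar w_kg_k\le8\mathcal E$. Applying (5) at $t=N$ gives $\sum_k\bar w_kV_N^k\ge V_0^*-11\mathcal E$. Since $n(x)\le NJ$, the final rounding loses at most another $\mathcal E$, except with probability $2e^{-h}$. The total failure probability is at most $(2K+7)e^{-h}\le\delta$. □

## B Construction of Feasible Designs

Write $e=(i,a)$ for a coordinate. We measure the randomness left in a fractional allocation by

$$\Psi(x)=\sum_e(x_e^{3/4}-x_e).$$

It vanishes at allocations and satisfies $0\le\Psi(x)\le n(x)\le NJ$.

### B.1 Randomness forces dimension

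**Lemma 10.** *Every $x\in P$ satisfies $\Psi(x)\le20\Lambda\sqrt{D(x)}$.*

*Proof.* The quantity $\sigma(x)=\sum_ex_e(1-x_e)$ is the expected distance between two independent random allocations with mean $x$. Hence $\sigma(x)\le\Lambda\sqrt{D(x)}$.

For small coordinates we use the argument behind the Shapley–Folkman lemma (Starr, 1969). For an integer $M\ge1$, take a vertex $(x^1,\dots,x^M)$ of the polytope

$$\Big\{(x^1,\dots,x^M)\in F(x)^M:\ \sum_jx^j=Mx\Big\}.$$

The direction spaces of the faces $F(x^j)$ form a direct sum. Otherwise, directions summing to zero would perturb this vertex both ways. Thus $\sum_jD(x^j)\le D(x)$.

If $x_e\le1/(2M)$, then $x_e^j\le1/2$ for all $j$. By Cauchy–Schwarz,

$$\sum_{e:\,x_e\le1/(2M)}x_e\le\frac2M\sum_j\sigma(x^j)\le\frac{2\Lambda}M\sum_j\sqrt{D(x^j)}\le2\Lambda\sqrt{D(x)/M}.$$

For $r\ge0$, a coordinate in $(2^{-r-2},2^{-r-1}]$ has $x_e^{3/4}\le2^{(r+2)/4}x_e$. Taking $M=2^r$ and summing over $r$, the coordinates at most $1/2$ contribute at most

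$$2^{3/2}\Lambda\sqrt{D(x)}\sum_{r\ge0}2^{-r/4}\le18\Lambda\sqrt{D(x)}.$$

The others contribute at most $2\sigma(x)$, because $x_e^{3/4}-x_e\le1-x_e\le2x_e(1-x_e)$ for $x_e>1/2$. □

### B.2 Moving to low-dimensional faces

In the next lemma, $Q$ is any polytope of fractional allocations, and $D(\cdot)$ refers to its faces.

**Lemma 11.** *Let $\lambda>0$ and $D_0\ge0$. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and twice continuously differentiable, with $0<\varphi'\le\lambda$. Suppose*

$$\varphi'(\Psi(q))\,D(q)\ge150\lambda^2\Psi(q)\qquad\text{for all }q\in Q\text{ with }D(q)>D_0. \tag{7}$$

*Then each $x\in Q$ is the mean of a random $X\in Q$ with $D(X)\le D_0$ and*

$$\mathbb E\,e^{\pm\lambda y\cdot(X-x)}\le e^{\varphi(\Psi(x))}\qquad\text{for all }y\in\mathcal Y .$$

*Proof.* Define $\Gamma_y(q)=\exp\{\lambda y\cdot q+\varphi(\Psi(q))\}$. Let $\Sigma$ be the compact union of the faces of dimension at most $D_0$.

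Fix $q\notin\Sigma$ and write $D=D(q)$. Coordinates that vanish at $q$ vanish on $F(q)$, so $\Gamma_y$ is twice differentiable near $q$ within this face. Choose a basis $u_1,\dots,u_D$ of its directions that is orthonormal for

$$\langle u,v\rangle=\sum_{e:\,q_e>0}q_e^{-5/4}u_ev_e .$$

Bessel's inequality gives $\sum_j(g\cdot u_j)^2\le\sum_eq_e^{5/4}g_e^2$ for any vector $g$. Directions sum to zero within each unit. So, within each unit, we may first subtract the value of $g$ at one most probable treatment.

Let $\mathcal M$ be the remaining support coordinates. They have $q_e\le1/2$, so $\sum_{\mathcal M}q_e^{3/4}\le7\Psi(q)$. After subtraction, $y$ has entries at most one in absolute value, and $\nabla\Psi$ has entries in $[0,q_e^{-1/4}]$. Therefore

$$\sum_j(y\cdot u_j)^2\le7\Psi,\qquad\sum_j(\nabla\Psi\cdot u_j)^2\le7\Psi,\qquad\sum_j\partial^2_{u_j}\Psi=-\frac3{16}D .$$

The last identity uses $(t^{3/4})''=-\frac3{16}t^{-5/4}$. Since $\varphi''\le0$ and $\varphi'\le\lambda$, condition (7) yields

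$$\frac1{\Gamma_y}\sum_j\partial^2_{u_j}\Gamma_y\le28\lambda^2\Psi-\frac3{16}\varphi'(\Psi)D<0 .$$

The basis does not depend on $y$. Hence any nonzero nonnegative combination of finitely many $\Gamma_y$, plus any linear function, attains its minimum over $Q$ on $\Sigma$. A linear function alone does too, since $\Sigma$ contains the vertices.

Fix $y_1,\dots,y_m$, and write $\Gamma=(\Gamma_{y_1},\dots,\Gamma_{y_m})$. The point $(x,\Gamma(x))$ belongs to the closed convex set

$$\operatorname{conv}\{(q,\Gamma(q)):q\in\Sigma\}+\{0\}\times\mathbb R_+^m .$$

Otherwise, a separating hyperplane would give a function of the preceding form that is smaller at $x$ than everywhere on $\Sigma$. So some law on $\Sigma$ has mean $x$ and satisfies $\mathbb E\Gamma_{y_r}(X)\le\Gamma_{y_r}(x)$ for all $r\le m$.

Probability measures on $\Sigma$ form a weakly compact set, and each constraint is closed. One law therefore works for all $y$. Since $\varphi\ge0$, this gives the bound with the plus sign. Replacing $y$ by $\mathbf 1-y$ gives the minus sign. □

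### B.3 The general design

*Proof of Theorem 2.* Put

$$h=\log(2/\eta),\qquad\kappa=20\Lambda,\qquad\lambda=\frac{\sqrt{h/L}}\Lambda,\qquad\psi_0=300\lambda\kappa^2,\qquad D_0=(\psi_0/\kappa)^2 .$$

Let $\varphi(\psi)=\lambda\psi_0\log(1+\psi/\psi_0)$. If $D(q)>D_0$, Lemma 10 gives $\Psi(\psi_0+\Psi)\le2\kappa^2D$. Consequently,

$$\varphi'(\Psi)D=\frac{300\lambda^2\kappa^2D}{\psi_0+\Psi}\ge150\lambda^2\Psi .$$

Lemma 11 thus applies to $P$. By Chernoff's inequality, except with probability $\eta$,

$$|y\cdot(X-x)|\le\psi_0\log\{1+\Psi(x)/\psi_0\}+h/\lambda .$$

Since $\psi_0\ge\Lambda/\sqrt L$ and $\Psi(x)\le\Lambda e^L$, the logarithm is at most $2L$. The right side is therefore at most $c\Lambda\sqrt{Lh}$.

Using a fixed triangulation, round $X$ to a vertex $Z$ of $F(X)$ with conditional mean $X$. Then $\mathbb EZ=x$, and

$$|y\cdot(Z-X)|\le\operatorname{diam}F(X)\le\Lambda\sqrt{D_0}=\psi_0/20\le c\Lambda\sqrt{Lh}.\qquad\square$$

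### B.4 Short edges, budgets, and counts

The following consequence of Lemma 11 is a variant of the theorem of Bansal (2019).

**Lemma 12.** *Suppose $n(q)\le AD(q)$ for all $q\in Q$ with $D(q)>D_0$. For each $x\in Q$ and $h>0$, there is a random $X\in Q$ with mean $x$ and $D(X)\le D_0$ such that, for every $y\in\mathcal Y$,*

$$\mathbb P\Big\{|y\cdot(X-x)|>c\big(\sqrt{A\,n(x)h}+Ah\big)\Big\}\le2e^{-h}.$$

*Proof.* For $0<\lambda\le1/(150A)$, the function $\varphi(\psi)=150A\lambda^2\psi$ satisfies the conditions of Lemma 11. Chernoff's inequality gives the threshold $150A\lambda\,n(x)+h/\lambda$. Minimize over $\lambda$. □

*Proof of Proposition 7.* We may take the count bounds to be integers. Let $Q$ be the linear relaxation of the constraints. The affine hull of a face is cut out by zero coordinates, the $N$ unit equations, and at most $J+1$ further independent equations. At most $J$ of these come from counts, and one comes from the budget. Thus $n(q)\le D(q)+J+1$.

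Apply Lemma 12 with $A=2$, $D_0=J+1$ and $h=\log(2/\eta)$. The resulting $X$ has at most $2(J+1)$ fractional units. The fractional allocations supported within $\operatorname{supp}X$ that meet the count bounds form an integral transportation polytope. Let $Z$ be a vertex of least cost. It costs no more than $X$, so it is feasible, and $|y\cdot(Z-X)|\le2(J+1)$.

For a mixture $x$ of two allocations, $n(x)\le N$. Also $|y\cdot(Z-x)|\le N$ always, and $\min(N,h)\le\sqrt{Nh}$. This proves (1) with the stated $\tau$. The landing step may change the mean. However, apart from confinement, the proofs of Theorems 3 and 5 use only (1), containment of supports, and the fact that $\tau$ dominates the outcome noise. All three hold here.

For the converse, first allow treatments $0$ and $1$ freely and forbid the others. The two constant allocations span $P$ and have $\Lambda_{01}=\sqrt N$.

Next put $m=\min(J+1,N)$, and label $m$ units by $0,\dots,m-1$. Give unit $i$ zero cost for treatments $i$ and $i+1\pmod m$. Give the remaining units zero cost for treatment $0$. Set all other costs to one and the budget to zero. Fix the counts at those of the allocation that gives each labeled unit $i$ treatment $i$. Only this allocation and its cyclic shift are feasible, so $\Lambda_{01}=m$. Take whichever instance has the larger value. □
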